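# Structured Matrix Factorization without a Zero Column: Rigidity, Spurious Minima, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haeffele and Vidal showed that, for a very general class of rank-1 regularizers, a local minimum of a structured matrix factorization problem is global if one of its column pairs is zero. For the nuclear norm this hypothesis can be dropped once the factors are wide enough. We determine which other regularizers allow it to be dropped. We assume only that the set of atoms is closed and that some matrix of rank at least two can be represented. Then either the regularizer has the same atoms as a positive definite quadratic form on a linear subspace, or there is an open set of data matrices for which the square loss has spurious local minima at every width. The proof classifies the compact star-shaped sets of rank-one matrices that have the two-piece property, by finding a doubly ruled surface among their supporting hyperplanes. In particular, no choice of such a regularizer removes the spurious minima of nonnegative matrix factorization. The same holds for CP tensor decomposition and for vector-output ReLU networks.

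## 1 Introduction

Many methods of data analysis approximate a matrix $Y\in\mathbb R^{D\times N}$ by a sum of rank-one terms, and penalize each term so that it acquires some structure. Haeffele and Vidal [1] treat these methods together through the objective

$$f(U,V)=\ell(Y,UV^T)+\lambda\sum_{i=1}^r\theta(U_i,V_i).\tag{1}$$

Here $U_i,V_i$ are the columns of the factors, $r$ is the ***width***, $\lambda>0$, and the ***loss*** $\ell$ is convex and differentiable in its second argument. Typical choices of the ***rank-1 regularizer*** $\theta$ are:

- **Low rank:** $\theta=\frac12(\|u\|_2^2+\|v\|_2^2)$, which induces the nuclear norm.
- **Nonnegative factors:** the same function, with the constraints $u,v\ge0$.
- **Sparse or spatially coherent factors:** $\theta=\|u\|_u\|v\|_v$, where the norms combine $\ell_2$, $\ell_1$ and total variation (TV) terms.

The main theorem of [1] says that a local minimum of (1) is global if $(U_i,V_i)=(0,0)$ for some $i$. For the first choice above, the zero column is unnecessary once $r\ge\min\{D,N\}$. This suggests a question about the whole class:

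> *For which rank-1 regularizers does width alone remove the spurious local minima?*

The class is large. Its members may be nonconvex or discontinuous, may couple $u$ with $v$, and may encode hard constraints. One could therefore hope to design a regularizer that gives, say, nonnegative factors together with the landscape of the nuclear norm.

We show that this is impossible. Up to a natural equivalence, the only regularizers that work are the quadratic ones, for which (1) is the Burer–Monteiro factorization of a semidefinite problem. Table 1 summarizes the result.

**Table 1.** The two kinds of admissible regularizer.

| | Quadratic | Not equivalent to a quadratic |
|---|---|---|
| Local minima with a zero column are global [1] | Yes | Yes |
| Rank-deficient local minima are global | Yes | No |
| A width that rules out spurious minima | $\min\{D,N\}$ | None |

## 2 Mathematical Background & Prior Work

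Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. A local minimum is required to have a finite value, and it is *spurious* if it is not a global minimum at the same width. The *square loss* is $\frac12\|Y-X\|^2$.

### 2.1 Landscapes of Wide Factorizations

For a convex function of $ZZ^T$, rank-deficient local minima in $Z$ are global [2], [3]. Sharp landscape guarantees for the nuclear norm, including widths below $\min\{D,N\}$, were obtained recently in [4], [5]. These results rely on the invariance of the objective under rotations that mix the columns. General column penalties lack this invariance, and Bach, Mairal and Ponce [3] already cautioned that they may leave local minima at large width. The zero-column condition of [1], [6] does not need the invariance.

Negative results are known for particular models. Fukumizu and Amari [7] produced local minima of neural networks by duplicating units, a device that we also use. Ding, Li and Sun [8] constructed spurious minima in arbitrarily wide unregularized networks, and Zhang [9] did so for nonnegative low-rank recovery. Levin, Kileel and Boumal [10] proved that a parametrization preserves local minima for all cost functions exactly when it is an open map. Here we fix the square loss and let the regularizer range over the class of [1]. We know of no earlier classification of this kind.

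### 2.2 The Two-Piece Property

A compact set has the ***two-piece property*** (TPP) if its intersection with every closed half-space is connected or empty. The notion is due to Banchoff [11] and belongs to Kuiper's theory of tight embeddings [12]. The closest rigidity theorem is that of Kuiper and Pohl [13]: a topological projective plane with the TPP that spans $\mathbb R^5$ is projectively either the Veronese surface or a six-vertex polyhedron.

We borrow from this theory the method of studying faces of the convex hull and the plane curves that bound them. Our sets are not assumed to be manifolds, and the rank-one constraint takes over the role of that assumption. For a pair of norms, our result is close in spirit to the characterization of inner product spaces through norm attainment by Sain and Paul [14].

## 3 Atom Sets and Quadratic Regularizers

### 3.1 Admissible Regularizers

Following [1], a *rank-1 regularizer* is a function $\theta:\mathbb R^D\times\mathbb R^N\to[0,\infty]$ that vanishes at the origin, is positively homogeneous of degree 2, and tends to infinity when $\|uv^T\|$ does. It induces the convex function

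$$\Omega_\theta(X)=\inf\Big\{\sum_{i=1}^r\theta(U_i,V_i):\ r\ge1,\ UV^T=X\Big\}.$$

**Definition 1.** An ***atom set*** is a nonempty compact set $\mathcal A$ of matrices of rank at most one such that $t\mathcal A\subseteq\mathcal A$ for $0\le t\le1$. It is ***nondegenerate*** if its convex hull contains a matrix of rank at least two. A rank-1 regularizer is ***admissible*** if

$$\mathcal A_\theta=\{uv^T:\theta(u,v)\le1\}$$

is a nondegenerate atom set. Two regularizers are ***equivalent*** if they have the same set $\mathcal A_\theta$.

The set $\mathcal A_\theta$ is always bounded and star-shaped. It is closed if $\theta$ is lower semicontinuous and either coercive or invariant under $(u,v)\mapsto(tu,v/t)$ for $t>0$. This covers the concrete examples of [1]. By homogeneity, $\Omega_\theta$ is the gauge of $\operatorname{conv}\mathcal A_\theta$.

The least cost of a single term,

$$g(X)=\min\{\theta(u,v):uv^T=X\}=\min\{t\ge0:X\in t\mathcal A_\theta\},\tag{2}$$

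with $\min\emptyset=\infty$, depends only on the atom set. Equivalent regularizers therefore have the same optimal values and the same optimal products $UV^T$, for every loss and every width. For example, $\|u\|\|v\|$ and $\frac12(\|u\|^2+\|v\|^2)$ are equivalent.

**Definition 2.** A regularizer is ***quadratic*** if it is a positive definite quadratic form on a linear subspace of $\mathbb R^D\times\mathbb R^N$ and is infinite elsewhere. An atom set is ***ellipsoidal*** if, for some matrices $A\in\mathbb R^{D\times m}$ and $B\in\mathbb R^{N\times m}$, it equals

$$\mathcal A_{A,B}=\{Azz^TB^T:\|z\|\le1\}.$$

A quadratic regularizer can be written as $\theta(Az,Bz)=\|z\|^2$ with $z\mapsto(Az,Bz)$ injective. Hence the ellipsoidal sets are exactly the atom sets of quadratic regularizers, and these regularizers induce

$$\Omega_\theta(X)=\min\{\operatorname{Tr}M:\ M\succeq0,\ AMB^T=X\}.\tag{3}$$

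### 3.2 Properties of Quadratic Regularizers

For an atom set put $h_{\mathcal A}(a,b)=\max_{X\in\mathcal A}a^TXb$. This is the polar function of [1], evaluated at $ab^T$.

**Proposition 1.**

1. The set $\mathcal A=\mathcal A_{A,B}$ satisfies
$$h_{\mathcal A}(a,b)=\tfrac12\big(\|A^Ta\|\,\|B^Tb\|+a^TAB^Tb\big).\tag{4}$$
2. Conversely, any atom set that satisfies (4) equals $\mathcal A_{A,B}$.
3. For an ellipsoidal atom set, the closure of the union of the column spaces of its elements is a linear subspace.
4. If $\theta$ is quadratic and $\Omega_\theta$ is finite everywhere, then there are invertible $L_1,L_2$ and a matrix $C$ with $\|L_1^{-T}CL_2^{-1}\|_{\rm op}<1$ such that
$$\Omega_\theta(X)=\|L_1XL_2^T\|_*+\langle C,X\rangle,\qquad g(uv^T)=\|L_1u\|\|L_2v\|+u^TCv.\tag{5}$$
5. If $\theta$ is quadratic, a local minimum of (1) is global whenever $r\ge\min\{D,N\}$ or the stacked matrix $[U;V]$ has rank less than $r$.

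**Proof.** See Appendix A.1. Part 5 is the standard argument of [2], [3]. ∎

### 3.3 Examples

**Weighted Nuclear Norms:** Any positive definite quadratic form in $(u,v)$ gives (5). This includes penalties on squared differences of neighboring pixels, added to the usual squared norms.

**Symmetric Factorizations:** The form $\|u\|^2$ on the subspace $u=v$ induces the trace on positive semidefinite matrices.

**Partly Tied Factors:** One may take $u=(s,x)$ and $v=(s,y)$ with $\theta=\|s\|^2+\|x\|^2+\|y\|^2$. Any classification must also produce these intermediate cases.

## 4 Theoretical Analysis

### 4.1 Conditions under which the Zero Column Can Be Dropped

**Theorem 1.** *Let $\theta$ be an admissible rank-1 regularizer and let $\lambda>0$.*

1. *If $\theta$ is quadratic, then (1) has no spurious local minima for any convex differentiable loss and any $r\ge\min\{D,N\}$.*
2. *If $\theta$ is not equivalent to a quadratic regularizer, there are a nonempty open set $\mathcal Y\subset\mathbb R^{D\times N}$ and a number $\gamma>0$ with the following property. For every $Y\in\mathcal Y$ and every $r\ge1$, the objective (1) with the square loss has a local minimum such that:*

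   *(a) some point with only one nonzero column pair has a value smaller by at least $\gamma$;*

   *(b) all its terms $U_iV_i^T$ are nonzero, and every continuous non-increasing path from it to a smaller value passes through a point at which one of the terms vanishes.*

   *For one $Y\in\mathcal Y$, independent of $r$, this local minimum can be taken to have $r$ identical column pairs.*

**Proof.** Part 1 is contained in Proposition 1(5). In part 2, $\mathcal A_\theta$ is a nondegenerate atom set that is not ellipsoidal. By Theorem 3 below it does not have the TPP. Proposition 2 below then gives the conclusion. ∎

The last sentence of the theorem shows that rank deficiency cannot replace the zero column. Part 2(b) shows that a descent path can leave these minima only by annihilating a term, as the pruning step in the meta-algorithm of [1] does.

Part 1 concerns the quadratic member of an equivalence class, and other members can behave worse. For instance, take $\theta=\|u\|\|v\|$ and the square loss. The point $U=[u\cdots u]$, $V=0$ is then a spurious local minimum whenever $\|Y^Tu\|<\lambda\|u\|$ and $\|Y\|_{\rm op}>\lambda$. This distinction disappears when the result is stated for the convex function.

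**Corollary 1.** *Let $\Omega$ be induced by an admissible regularizer. The following are equivalent:*

- *For some admissible $\theta$ with $\Omega_\theta=\Omega$ and some width, the square loss has no spurious local minima for any $Y$.*
- *$\Omega$ has the form (3).*

*If $\Omega$ is a norm, these conditions hold exactly when $\Omega(X)=\|L_1XL_2^T\|_*$ with $L_1,L_2$ invertible.*

**Proof.** The equivalence follows from Theorem 1 and (3). For a norm, evenness forces $C=0$ in (5). ∎

### 4.2 Constructing Spurious Minima via the Polar Problem

The polar problem of [1] maximizes a linear function over the atoms. If the TPP fails, some polar problem has a non-global peak, and columns placed near that peak are trapped. The argument does not use matrix structure, so we state it in the generality of [6].

**Proposition 2.** *Let $\phi$ be a continuous map from $\mathbb R^n$ to a Euclidean space, and let $\theta:\mathbb R^n\to[0,\infty]$ vanish at $0$. Suppose that both are positively homogeneous of the same positive degree. Suppose also that $\mathcal A=\{\phi(p):\theta(p)\le1\}$ is compact and does not have the TPP. Then the conclusions of Theorem 1(2) hold for*

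$$f(p_1,\dots,p_r)=\tfrac12\Big\|Y-\sum_{i=1}^r\phi(p_i)\Big\|^2+\lambda\sum_{i=1}^r\theta(p_i),$$

*with $p_i$ in place of $(U_i,V_i)$ and $\phi(p_i)$ in place of $U_iV_i^T$.*

**Proof.** See Appendix A.2. ∎

It remains to find the atom sets that have the TPP.

### 4.3 Rigidity for $2\times2$ Matrices

The nuclear norm indicates what to look for. Its unit ball has two families of elliptical faces, exposed by the rotations and by the reflections. The graphs $\{(Wv,v)\}$ of these matrices form the two rulings of the quadric $\|a\|^2=\|v\|^2$. We will recover such a quadric from the TPP alone.

**Theorem 2.** *A nondegenerate atom set $\mathcal A\subset\mathbb R^{2\times2}$ with the TPP is ellipsoidal.*

**Proof.** Let $K=\operatorname{conv}\mathcal A$. Multiplying $\mathcal A$ on either side by an invertible matrix preserves both the hypotheses and the conclusion.

*Step 1: Faces of dimension at most two.* We first recall Kuiper's argument for top-sets [12]. Let $\mathcal S$ have the TPP, and let a linear function $w$ have maximum $m$ on $\mathcal S$. Then $\mathcal S\cap\{w=m\}$ has the TPP. Indeed, its intersection with a half-space $\{w'\ge c\}$ is the decreasing intersection of the compact connected sets $\mathcal S\cap\{w'+n(w-m)\ge c\}$.

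Every face $F$ of $K$ is reached by finitely many such maximizations, so $F\cap\mathcal A$ is connected. It also contains the extreme points of $F$. Hence all faces of dimension at most one lie in $\mathcal A$, and so does the relative boundary of every two-dimensional face.

Suppose a two-dimensional face contains an invertible matrix. On its plane, $\det$ is a nonzero polynomial of degree at most two that vanishes on a closed convex curve. Its zero set is therefore an ellipse, equal to that curve. We call such a face a *disc*.

*Step 2: Every three-dimensional face contains the origin.* Suppose $F$ is a three-dimensional face with $0\notin F$. Since $F=K\cap\operatorname{aff}F$, the hyperplane $\operatorname{aff}F$ misses the origin. After a change of bases it is $\{X_{11}=1\}$ or $\{\operatorname{Tr}X=2\}$. Let $\Sigma$ be the surface of singular matrices in it.

In the first case $\Sigma$ is the hyperbolic paraboloid $X_{22}=X_{12}X_{21}$, which contains no ellipse. In the second case write

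$$X=\begin{pmatrix}1+x&y+t\\y-t&1-x\end{pmatrix},$$

so that $\Sigma$ is the hyperboloid $x^2+y^2=1+t^2$. A plane that cuts $\Sigma$ in an ellipse is transversal to the $t$-axis and meets that axis inside the ellipse. Thus each disc in $\partial F$ contains, in its relative interior, an endpoint of the segment in which $F$ meets the axis.

In both cases $\partial F$ contains at most two discs. Two planes cannot cover $\partial F$, and by Step 1 every boundary point outside the discs is singular. So a nonempty open subset of $\partial F$ lies in $\Sigma$. By invariance of domain it is open in $\Sigma$. Near one of its points, $\Sigma$ therefore lies on one side of a plane through that point. This is impossible, because both surfaces have negative Gaussian curvature everywhere.

*Step 3: Parametrizing the ellipses.* Let $\mathcal W$ be the set of matrices $W$ such that $\max_K\langle W,\cdot\rangle=1$ and the maximum is attained at an invertible matrix. By Steps 1 and 2, the maximizers form a disc $F_W$. Let $E_W\subset\mathcal A$ be its boundary.

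Let $X$ be an invertible matrix in the relative interior of $K$. The gauge of $K$ has a subgradient $W$ at $X$, and then $W\in\mathcal W$ and $X\in[0,1]F_W$. Such matrices $X$ are dense in $K$ by nondegeneracy. Therefore

$$K=\overline{\operatorname{conv}}\Big(\{0\}\cup\bigcup_{W\in\mathcal W}E_W\Big).\tag{6}$$

The linear span of $F_W$ is a hyperplane $\{\langle T,\cdot\rangle=0\}$. If $T$ had rank one, $\det$ would factor into linear forms on this hyperplane and could not cut out an ellipse. So $T$ is invertible. Choose an invertible $S=S_W$ with $S^TT$ skew-symmetric. The hyperplane is then $\{SM:M=M^T\}$, and its singular elements are the matrices $\pm Svv^T$.

Since $E_W$ is bounded and nonempty, the quadratic form $(Sv)^TWv$ is definite. We choose the sign of $S$ so that it is positive. Then

$$E_W=\Big\{\frac{S_Wvv^T}{(S_Wv)^TWv}:\ v\ne0\Big\}.\tag{7}$$

Split $\mathcal W$ into $\mathcal W_+$ and $\mathcal W_-$ according to the sign of $\det S_W$. This is also the sign of $\det$ on the relative interior of $F_W$.

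*Step 4: The case of one sign.* Suppose only one sign occurs. After multiplying on the left, we may assume that $S_W=I$ for some $W$. Then $\det\ge0$ on $K$, by the density statement in Step 3. For any nonzero $uv^T\in\mathcal A$ and any $z$, the matrix $uv^T+zz^T$ lies in the cone generated by $K$. Hence

$$0\le\det(uv^T+zz^T)=\det[u\ z]\,\det[v\ z].$$

This forces $u$ to be a positive multiple of $v$. Since $\langle W,\cdot\rangle\le1$ on $\mathcal A$, we obtain $\mathcal A=\{vv^T:v^TWv\le1\}$, which is ellipsoidal.

From now on both signs occur. The span of $F_W$ determines $S_W$ up to a scalar, so discs of opposite signs have different spans, and $K$ has an interior. The spans of the discs of sign $\pm$ cover the nonempty open set $\operatorname{int}K\cap\{\pm\det>0\}$. There are therefore infinitely many discs of each sign.

*Step 5: Incidences.* Let $W,W'\in\mathcal W$ have opposite signs, and put $S=S_W$, $S'=S_{W'}$ and $\Delta=W-W'$. The matrix $S^{-1}S'$ has negative determinant. After scaling $S'$ by a positive number, its eigenvalues are $1$ and $\nu<0$. Let $v,w$ be corresponding eigenvectors, and put $u=Sv=S'v$.

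By (7) and the definition of $\mathcal W$,

$$(Sy)^T\Delta y\ge0\ge(S'y)^T\Delta y\qquad\text{for all }y.$$

The two forms agree at $y=v$, so both vanish and are stationary there. Thus

$$u^T\Delta v=0,\qquad (Sw)^T\Delta v+u^T\Delta w=0,\qquad \nu(Sw)^T\Delta v+u^T\Delta w=0.$$

Since $\{u,Sw\}$ and $\{v,w\}$ are bases, it follows that

$$Wv=W'v,\qquad u^TW=u^TW'.\tag{8}$$

Equivalently, $W-W'$ is a nonzero multiple of $(S'v)^\perp(v^\perp)^T$, where $\perp$ denotes rotation by a right angle.

Now fix $W'$, and let $W_1\ne W_2$ both have the opposite sign. If the corresponding vectors $v_1,v_2$ were parallel, then $W',W_1,W_2$ would be three distinct collinear points. The disc of the middle point would be the intersection of the other two discs. All three are two-dimensional faces, so they would coincide, contrary to their signs. Hence $v_1,v_2$ are independent. The formula for $W_i-W'$ now shows that $W_1-W_2$ is invertible.

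Let $\Gamma_W=\{(Wv,v):v\in\mathbb R^2\}\subset\mathbb R^4$. We have shown that graphs of opposite signs meet in a line, while distinct graphs of the same sign meet only at the origin.

*Step 6: The quadric.* We use the classical construction of a quadric through three skew lines [15]. Vanishing on three graphs of sign $+$ imposes nine linear conditions on the ten coefficients of a quadratic form on $\mathbb R^4$. So some nonzero form

$$\Phi(a,v)=a^TPa+2a^TRv-v^TQv,\qquad P=P^T,\ Q=Q^T,$$

vanishes on them. Each graph of sign $-$ meets these three in three distinct lines, so $\Phi$ vanishes on it. Exchanging the signs, $\Phi$ vanishes on every $\Gamma_W$.

Choose coordinates $(x,y)\in\mathbb R^2\times\mathbb R^2$ in which the first three graphs are $x=0$, $y=0$ and $x=y$. In these coordinates $\Phi$ is a nonzero multiple of $\det[x\ y]$. It is therefore nondegenerate, and its isotropic planes (those on which it vanishes) form two rulings. Each nonzero isotropic vector lies on one plane of each ruling, and these two planes span its $\Phi$-orthogonal hyperplane. Distinct isotropic planes meet in a line exactly when they belong to different rulings. In particular, $\mathcal W_+$ and $\mathcal W_-$ belong to different rulings.

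In the situation of (8), the hyperplane $\{(a,y):u^Ta=u^TWy\}$ contains $\Gamma_W$ and $\Gamma_{W'}$. It is therefore the $\Phi$-orthogonal hyperplane of $(Wv,v)$. Comparing the coefficients of $a$ shows that $(PW+R)v$ is a nonzero multiple of $S_Wv$. As $W'$ varies, this holds for at least three directions $v$. Hence $PW+R$ is a nonzero multiple of $S_W$.

Define

$$\kappa(a,v)=a^T(Pa+Rv),\qquad X(a,v)=\frac{(Pa+Rv)v^T}{\kappa(a,v)}.$$

By (7), $\kappa$ is nonzero and of constant sign on $\Gamma_W\setminus\{0\}$, and $E_W=X(\Gamma_W\setminus\{0\})$. On the quadric $\Phi=0$ we also have $\kappa=\frac12(a^TPa+v^TQv)$.

Let $\bar W$ be any matrix with isotropic graph, and let $(a,v)$ be isotropic with $\kappa(a,v)\ne0$. Expanding $\Phi(\bar Wv,v)-\Phi(a,v)=0$ gives

$$\langle\bar W,X(a,v)\rangle=1-\frac{(\bar Wv-a)^TP(\bar Wv-a)}{2\kappa(a,v)}.\tag{9}$$

Given $W\in\mathcal W$, apply (9) on $\Gamma_W$, with $\bar W\in\mathcal W$ of the same sign and $F_{\bar W}\ne F_W$. The left side is at most $1$ and is not identically $1$, and $\bar W-W$ is invertible. So $P$ is nonzero and semidefinite, with the sign that $\kappa$ has on $\Gamma_W$. Replacing $\Phi$ by $-\Phi$ if necessary, we have $P\succeq0$, $P\ne0$, and $\kappa>0$ on every $\Gamma_W\setminus\{0\}$.

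*Step 7: The whole quadric is used.* We claim that every $\bar W$ with isotropic graph belongs to $\mathcal W$. By (6) and (9), $\langle\bar W,\cdot\rangle\le1$ on $K$. Choose distinct $W_1,W_2\in\mathcal W$ in the ruling opposite to that of $\bar W$. There are independent vectors $v_1,v_2$ with $\bar Wv_i=W_iv_i$. The atoms $X_i=X(\bar Wv_i,v_i)\in E_{W_i}$ satisfy $\langle\bar W,X_i\rangle=1$, and $X_1+X_2$ equals $P\bar W+R$ times a positive definite matrix.

If $(P\bar W+R)v=0$, then $(\bar Wv,v)$ is $\Phi$-orthogonal to both $\mathbb R^2\times\{0\}$ and the graph of $\bar W$. Nondegeneracy then gives $v=0$. Thus the maximizer $\frac12(X_1+X_2)$ is invertible, which proves the claim.

Next, every isotropic $(a,v)$ with $v\ne0$ lies on an isotropic graph. Otherwise the two isotropic planes through it would contain nonzero vectors $(a_1,0)$ and $(a_2,0)$. These are independent, since the planes share only the line through $(a,v)$. Then $a_i^TPa_i=0$ and $P\succeq0$ would give $P=0$. Consequently,

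$$\Phi(a,v)=0,\ v\ne0\quad\Longrightarrow\quad\kappa(a,v)>0\ \text{ and }\ X(a,v)\in\mathcal A.\tag{10}$$

It follows that $Q\succ0$. Indeed, suppose $\Phi(0,v)\ge0$ for some $v\ne0$. Let $a$ have least norm in the nonempty closed set $\{a:\Phi(a,v)\le0\}$. Then $\Phi(a,v)=0$. By (10), the derivative of $t\mapsto\Phi(ta,v)$ at $t=1$ is $2\kappa(a,v)>0$. So $a\ne0$, and $ta$ belongs to the set for $t$ slightly below $1$. This contradicts minimality.

*Step 8: The ellipsoid.* Consider the ellipsoidal set

$$\mathcal A_0=\{(P^{1/2}y+Rv)v^T:\ \|y\|^2+v^TQv\le2\}.$$

It contains every $E_W$: scale $(a,v)\in\Gamma_W$ so that $\kappa(a,v)=1$, and take $y=P^{1/2}a$. By (6), $K\subseteq\operatorname{conv}\mathcal A_0$.

Conversely, suppose $\max_{\mathcal A_0}\langle G,\cdot\rangle=1$, attained at the parameters $(y,v)$. Then $v\ne0$. The quadratic form

$$\tfrac12(\|y\|^2+v^TQv)-(P^{1/2}y+Rv)^TGv$$

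is nonnegative and vanishes at this point. Its gradient in $y$ therefore vanishes, so $y=P^{1/2}a$ with $a=Gv$. Substituting back gives $\Phi(a,v)=0$ and $\kappa(a,v)=1$. By (10), the maximizing matrix belongs to $\mathcal A$.

Thus $\mathcal A$ and $\mathcal A_0$ have the same support function. Proposition 1(2) gives $\mathcal A=\mathcal A_0$. ∎

### 4.4 Rigidity in All Dimensions

**Theorem 3.** *A nondegenerate atom set $\mathcal A\subset\mathbb R^{D\times N}$ has the TPP if and only if it is ellipsoidal.*

**Proof.** Suppose $\mathcal A$ has the TPP. Write $h=h_{\mathcal A}$ and define the continuous functions

$$s(a,b)=h(a,b)+h(-a,b),\qquad d(a,b)=h(a,b)-h(-a,b).$$

Fix $X_*\in\operatorname{conv}\mathcal A$ of rank at least two. For $G=[a\ a']\in\mathbb R^{D\times2}$ and $H=[b\ b']\in\mathbb R^{N\times2}$, the set $G^T\mathcal AH$ is an atom set. It has the TPP, since linear maps preserve this property. It is nondegenerate whenever $\det(G^TX_*H)\ne0$, which holds for a dense set of pairs $(G,H)$.

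For these pairs, Theorem 2 and (4) show that $d(Gx,Hy)$ is bilinear in $(x,y)$. They also show that $s(Gx,Hy)$ is a Euclidean seminorm of $x$ times a Euclidean seminorm of $y$. Each of the following identities involves only the spans of two vectors on each side, so by continuity it holds everywhere:

- $d$ is linear in each argument;
- $s(\cdot,b)^2$ and $s(a,\cdot)^2$ satisfy the parallelogram law;
- $s(a,b)\,s(a',b')=s(a,b')\,s(a',b)$.

Choose $(a_0,b_0)$ with $s(a_0,b_0)=1$. By the Jordan–von Neumann theorem [16], $p(a)=s(a,b_0)^2$ and $q(b)=s(a_0,b)^2$ are positive semidefinite quadratic forms. The third identity gives $s=\sqrt{pq}$.

Since $h\ge0$, we have $|d|\le s$. The form $p(a)+2d(a,b)+q(b)$ is therefore positive semidefinite, and equals $\|A^Ta+B^Tb\|^2$ for some $A,B$. Thus $h=\frac12(s+d)$ satisfies (4), and Proposition 1(2) gives $\mathcal A=\mathcal A_{A,B}$.

For the converse, a closed half-space meets $\mathcal A_{A,B}$ in the image of a set $\{z:\|z\|\le1,\ z^TSz\ge c\}$ with $S$ symmetric. If $c\le0$, this set is star-shaped. If $c>0$, use an orthonormal eigenbasis of $S$ in which $e_1$ has the largest eigenvalue. The path

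$$z_1(t)=\pm\sqrt{(1-t)z_1^2+t},\qquad z_j(t)=\sqrt{1-t}\,z_j\quad(j\ge2)$$

joins any point of the set to $\pm e_1$ within the set. The points $\pm e_1$ have the same image, so the image is connected. ∎

## 5 Applications

### 5.1 Structured Matrix Factorizations

**Corollary 2.** *Let $D,N\ge2$. The conclusions of Theorem 1(2) hold for each of the following:*

1. *Every admissible regularizer that enforces $u\ge0$, whatever other terms or constraints it contains.*
2. *Every admissible regularizer whose domain is $\{\|u\|_0\le k,\ \|v\|_0\le k'\}$, with $1\le k<D$ and $k'\ge1$.*
3. *$\theta=\|u\|_u\|v\|_v$ and $\theta=\frac12(\|u\|_u^2+\|v\|_v^2)$, unless both norms come from inner products.*
4. *$\theta=\|u\|\|v\|+\|T_1u\|\|T_2v\|$ with $T_1,T_2\ne0$, unless both $T_1^TT_1$ and $T_2^TT_2$ are multiples of the identity.*

**Proof.** We show that none of these atom sets is ellipsoidal.

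In case 1, the subspace in Proposition 1(3) would have dimension at least two. It would also lie in $\mathbb R^D_+\cup-\mathbb R^D_+$, which is impossible. In case 2 it would be the set of $k$-sparse vectors, which is not a subspace.

In cases 3 and 4, $g$ is finite and even on rank-one matrices, so (5) would give $g(uv^T)=\|L_1u\|\|L_2v\|$. This settles case 3.

In case 4, fix $v$ with $T_2v\ne0$ and square this identity. It follows that $\|u\|\|T_1u\|$ is a quadratic form. Apply the parallelogram law to two orthonormal eigenvectors of $T_1^TT_1$, with eigenvalues $\sigma_1^2,\sigma_2^2$. This gives $\sqrt{2(\sigma_1^2+\sigma_2^2)}=\sigma_1+\sigma_2$, so $\sigma_1=\sigma_2$. The same argument applies to $T_2$. ∎

Case 3 includes the sparse dictionary learning and sparse PCA penalties of [1]. It also includes the $\ell_1$+TV+$\ell_2$ norms used there whenever an $\ell_1$ or TV term is present, because such a norm fails to be differentiable at some nonzero point.

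Case 4 shows that smoothness away from zero factors does not help. The regularizer $\|u\|\|v\|+\|T_1u\|\|T_2v\|$ typically has spurious minima at every width. The similar regularizer $\frac12(\|u\|^2+\|v\|^2+\|T_1u\|^2+\|T_2v\|^2)$ has none for $r\ge\min\{D,N\}$.

All of these conclusions persist for the loss $\frac12\|Y-\mathcal M(X)\|^2$ with $\mathcal M$ linear and injective. Indeed, $\mathcal M(\mathcal A_\theta)$ also fails the TPP, so Proposition 2 applies.

### 5.2 Tensors and Neural Networks

Several models of [6] become sums of rank-one matrices after reshaping.

**Corollary 3.** *Let $\theta$ be a regularizer for $\phi$ as in Proposition 2, with $\{\phi(p):\theta(p)\le1\}$ a nondegenerate atom set. The conclusions of Theorem 1(2) hold in both of the following cases:*

1. *CP decomposition: $\phi(x,y,v)=(x\otimes y)v^T$, all three dimensions are at least two, and $\theta$ is finite.*
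2. *ReLU networks: $\phi(w,v)=\max\{\Xi w,0\}\,v^T$, for any input matrix $\Xi$.*

**Proof.** In case 1, the column spaces of the atoms fill out the set of products $x\otimes y$, which is closed and is not a subspace. In case 2 they are spanned by nonnegative vectors, as in Corollary 2(1). By Proposition 1(3), neither atom set is ellipsoidal. Theorem 3 and Proposition 2 finish the proof. ∎

## 6 Conclusions

Among the admissible regularizers of [1], width alone removes spurious local minima only for quadratic forms on subspaces, up to equivalence. For all others, spurious minima persist at every width on an open set of data, and a descent path can leave them only by annihilating a term. The result concerns the existence of these minima. It does not estimate how often an algorithm reaches them from a random start.

## Appendix A: Supplementary Proofs

### A.1 Proof of Proposition 1

**1)** The form $z\mapsto(\alpha^Tz)(\beta^Tz)$ has at most one positive eigenvalue, and its maximum on the unit ball is $\frac12(\|\alpha\|\|\beta\|+\alpha^T\beta)$. Take $\alpha=A^Ta$ and $\beta=B^Tb$. When the maximum is positive, the maximizing $z$ is unique up to sign, so the maximizing atom is unique.

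**2)** For $u,v\ne0$ define

$$\Lambda=\{(a^Tu,\,b^Tv):\|A^Ta+B^Tb\|\le1\},\qquad c=\sup_{(x,y)\in\Lambda}4xy.$$

The set $\Lambda$ is convex and contains a neighborhood of the origin, so $c>0$. It is closed, being the sum of a compact set and a subspace. We claim that

$$c<\infty\quad\Longrightarrow\quad uv^T\in c\,\mathcal A_{A,B}.\tag{11}$$

Separate $\Lambda$ from the open convex set $\{x>0,\ 4xy>c\}$. This gives numbers $\alpha,\beta$ such that $\alpha x+\beta y$ is at most $1$ on $\Lambda$ and at least $1$ on the open set. The second inequality forces $\alpha,\beta>0$ and $\alpha\beta c\ge1$. The first says that

$$a^T(\alpha u)+b^T(\beta v)\le\|A^Ta+B^Tb\|\qquad\text{for all }a,b.$$

The right side is the support function of $\{(Az,Bz):\|z\|\le1\}$, so this set contains $(\alpha u,\beta v)$. Hence $\alpha\beta\,uv^T\in\mathcal A_{A,B}$, which proves (11).

Now let $\mathcal A$ satisfy (4). Then $4h_{\mathcal A}(a,b)\le\|A^Ta+B^Tb\|^2$. Every nonzero $uv^T\in\mathcal A$ therefore has $c\le1$, and (11) gives $\mathcal A\subseteq\mathcal A_{A,B}$.

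For the reverse inclusion, it suffices to treat a nonzero $uv^T\in\mathcal A_{A,B}$ that has no larger multiple in $\mathcal A_{A,B}$. Write $u=Az$ and $v=Bz$ with $\|z\|\le1$. Then $|x+y|\le1$ on $\Lambda$, so $c\le1$. The supremum is attained, because $\Lambda\cap\{xy\ge0\}$ is compact. By (11) and maximality, $c=1$.

Thus some $(a,b)$ satisfies $a^Tuv^Tb=\frac14\ge h_{\mathcal A}(a,b)$. By part 1, $uv^T$ is the unique maximizer of $a^TXb$ over $\mathcal A_{A,B}$. The subset $\mathcal A$ attains the same maximum, so it contains $uv^T$.

**3)** We may assume $A,B\ne0$. The column spaces of the nonzero atoms are spanned by the vectors $Az$ with $Az\ne0$ and $Bz\ne0$. These vectors are dense in the range of $A$.

**4)** Suppose the domain of $\theta$ is a proper subspace. Then $a^Tu+b^Tv=0$ on it for some $(a,b)\ne0$. If $a$ and $b$ are both nonzero, all atoms satisfy $a^TXb\le0$. Otherwise all atoms are annihilated by the nonzero one of $a,b$. Either conclusion contradicts the finiteness of $\Omega_\theta$.

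Hence $\theta=\frac12(\|L_1u\|^2+\|L_2v\|^2)+u^TCv$ everywhere, and the stated conditions express positive definiteness. Since $\sum_iU_i^TCV_i=\langle C,UV^T\rangle$, the variational formula for the nuclear norm gives (5).

**5)** Write $(U,V)=(AZ,BZ)$, so that $f=\ell(Y,AZZ^TB^T)+\lambda\operatorname{Tr}(ZZ^T)$. At a local minimum, let $W=-\nabla_X\ell/\lambda$ and let $S$ be the symmetric part of $A^TWB$. Stationarity gives $SZ=Z$. The objective is convex in $ZZ^T$, with gradient $\lambda(I-S)$, so it suffices to show that $S\preceq I$.

If $\operatorname{rank}Z<r$, multiply $Z$ on the right by an orthogonal matrix to obtain a local minimum with a zero column. Replacing this column by $\sqrt\epsilon\,z$ and letting $\epsilon\to0$ gives $z^T(I-S)z\ge0$.

If $\operatorname{rank}Z=r\ge\min\{D,N\}$, note that $z^TSz$ vanishes on $\ker A$ and on $\ker B$. So $S$ has at most $\min\{D,N\}$ positive eigenvalues. Since $SZ=Z$, they all equal $1$. ∎

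### A.2 Proof of Proposition 2

By homogeneity, $\mathcal A$ is star-shaped. As in (2), the function $g(X)=\min\{t\ge0:X\in t\mathcal A\}$ is, where finite, the attained minimum of $\theta$ on $\phi^{-1}(X)$. It is lower semicontinuous, because its sublevel sets $t\mathcal A$ are closed.

*A non-global peak.* Some set $\{Z\in\mathcal A:\langle W,Z\rangle\ge c\}$ is the union of two disjoint nonempty compact sets. Since $\mathcal A$ is star-shaped, $c>0$. Choose neighborhoods $O_1,O_2$ of the two pieces, relatively open in $\mathcal A$, whose closures are disjoint and miss the origin.

Let $m_1,m_2,m_0$ be the maxima of $\langle W,\cdot\rangle$ on $\bar O_1$, on $\bar O_2$, and on $\mathcal A\setminus(O_1\cup O_2)$. Then $0\le m_0<\min\{m_1,m_2\}$, and this persists under small changes of $W$. A support function is differentiable almost everywhere, so we may assume that $W$ has a unique maximizer on $\mathcal A$. Then $m_1\ne m_2$. After relabeling and scaling,

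$$m_0<m_1=1<m_2.$$

Let $Z'\in\bar O_1$ and $Z''\in\bar O_2$ attain $m_1$ and $m_2$.

*A restricted problem.* Let $\mathcal Y$ consist of the points $Y=\tau Z'+\lambda W+\Delta$ with $\|\Delta\|<\epsilon$. The constants $\tau,\epsilon>0$ will be chosen independently of $r$. For $t_i\ge0$ and $Z_i\in\mathcal A$, put

$$X=\sum_it_iZ_i,\qquad J(t,Z)=\tfrac12\|Y-X\|^2+\lambda\sum_it_i.$$

With $J_0=\frac12\|\lambda W+\Delta\|^2+\lambda\tau$, expanding the square gives

$$J-J_0=\tfrac12\|X-\tau Z'\|^2-\langle\Delta,X-\tau Z'\rangle+\lambda\sum_it_i\big(1-\langle W,Z_i\rangle\big).\tag{12}$$

Let $j_r$ be the minimum of $J$ when all $r$ atoms are restricted to $\bar O_1$. It is attained, by compactness and coercivity in $t$. The last sum in (12) is then nonnegative, and the single term $\tau Z'$ has value $J_0$. Therefore

$$J_0-\epsilon^2/2\le j_r\le J_0,$$

and every restricted minimizer satisfies $\|X-\tau Z'\|\le2\epsilon$.

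Put $\rho=\|Z''-Z'\|$. The single term $\tau Z''$ has

$$J-J_0\le\tfrac12\tau^2\rho^2+\epsilon\tau\rho-\lambda\tau(m_2-1).$$

Choose $\tau$ small, and then $\epsilon$ small. This term then has value at most $j_r-\gamma$, for some $\gamma>0$ independent of $r$ and $Y$. Decrease $\epsilon$ further so that

$$2\epsilon<\tau\|Z'\|,\qquad 3\epsilon\max_{Z\in\mathcal A}\|Z\|<\lambda(1-m_0).$$

Consider a restricted minimizer and an index with $t_i>0$. Stationarity in $t_i$ gives $\langle Y-X,Z_i\rangle=\lambda$. Since $\|Y-X-\lambda W\|\le3\epsilon$, we get $\langle W,Z_i\rangle>m_0$, so $Z_i\in O_1$. Moreover, $g(Z_i)=1$. Otherwise $sZ_i\in O_1$ for some $s>1$, and replacing $(t_i,Z_i)$ by $(t_i/s,\,sZ_i)$ would decrease $J$.

Since $X\ne0$, some $t_i$ is positive. Splitting this term gives a restricted minimizer with all $t_i>0$. When $\Delta=0$, (12) shows that we may take $t_i=\tau/r$ and $Z_i=Z'$ for every $i$.

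*Returning to the factors.* Let $\mathcal T$ be the set of points $p=(p_1,\dots,p_r)$ such that $\phi(p_i)=t_iZ_i$ and $\theta(p_i)=t_i$ for some restricted minimizer with all $t_i>0$. This set is nonempty, because $g(t_iZ_i)=t_i$. Also $f=j_r$ on $\mathcal T$. We show that $\mathcal T$ is open and closed in

$$\mathcal L=\{p:\ f(p)\le j_r,\ \phi(p_i)\ne0\text{ for all }i\}.$$

For openness, let $p^n\in\mathcal L$ converge to $p\in\mathcal T$, and put $t_i^n=\theta(p_i^n)$. Lower semicontinuity of $g$ gives $\liminf t_i^n\ge t_i$. Continuity of the loss gives $\limsup\sum_it_i^n\le\sum_it_i$. Hence $t_i^n\to t_i$, and the atoms $Z_i^n=\phi(p_i^n)/t_i^n$ converge to $Z_i\in O_1$. For large $n$, the pair $(t^n,Z^n)$ is feasible for the restricted problem and has value $f(p^n)\le j_r$. So $p^n\in\mathcal T$.

For closedness, let $p^n\in\mathcal T$ converge to $p\in\mathcal L$. Along a subsequence, the associated restricted minimizers converge to a restricted minimizer $(t,Z)$ with $t_iZ_i=\phi(p_i)\ne0$. Thus $t_i>0$ and $\theta(p_i)\ge g(t_iZ_i)=t_i$. The bound $f(p)\le j_r$ forces equality, so $p\in\mathcal T$.

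Near a point of $\mathcal T$ all terms are nonzero. By openness, every nearby point with $f\le j_r$ lies in $\mathcal T$ and so has $f=j_r$. Every point of $\mathcal T$ is therefore a local minimum. The single term $\tau Z''$ gives (a). A continuous path in $\mathcal L$ that starts in $\mathcal T$ remains in $\mathcal T$, which gives (b). The case $\Delta=0$ gives the statement about identical columns. ∎
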